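# The Value of Augmentation Overlaps: A Sharp Threshold for Every Joint-Embedding Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation Component Analysis (ACA) is motivated by the observation that augmentation distributions overlap more, on average, within a class than across classes. We ask how much accuracy a gap $\gamma$ between these two averages guarantees when the loss may be chosen freely. Consider two balanced classes of $N$ samples in total, a universal encoder with $b$ output bits, and any loss that sees the views only through their codes. For $1\ll b\ll N$, we prove that the best guaranteed linear probe accuracy tends to
$$\tfrac12+\tfrac12\sqrt{(2\gamma-1)_+}.$$
Every such loss can therefore fail completely while same-class samples share almost half of their views and different-class samples share almost none. ACA attains this curve on augmentations with bounded likelihood ratios. With $b\gg N$ bits, the optimal value rises to $\frac12+\frac12\sqrt\gamma$. For an even number $C$ of classes, the threshold is $C/(4(C-1))$. Finally, in a family that includes the Hellinger, total variation and log-ratio distances, the distance preserved by ACA is the only one without a threshold.

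## 1 Introduction

Joint-embedding methods learn representations by comparing the codes of randomly augmented views. Their success is often attributed to the views that similar samples have in common. Han, Ye and Zhan (2023) turn this explanation into a design principle. Their first figure uses key-point matching to estimate the average overlap of same-class pairs and of different-class pairs. Since the former is larger, they seek an embedding that preserves distances between augmentation distributions. Their method, ACA, does so for one weighted Euclidean distance, and they suggest that other contrastive losses behave similarly.

Two questions remain. *How far apart must the two averages be? Could a different loss make better use of their difference?*

With direct access to the augmentation distributions, any positive gap is useful, because kernel PCA on the matrix of overlaps finds features correlated with the label. One might expect that a suitable loss could imitate this computation, as ACA imitates ordinary PCA. We show that no loss can, unless the code of a single view has a number of bits proportional to the size of the data set. For narrower encoders, a gap of at most $1/2$ guarantees nothing. Above $1/2$, we determine the exact guarantee.

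The negative result covers all losses because of a simple invariance. Merging views that an optimal encoder already identifies leaves that encoder optimal. We use this to make one solution optimal for exponentially many augmentations, each with its own class structure.

Our contributions are:

- We prove a linear probe guarantee for ACA in terms of the average overlaps, with no assumption of label consistency or connectivity (Theorem 4.2).
- We prove a matching limit for every objective with $o(N)$ output bits (Theorem 4.3), and find the minimax accuracy for both narrow and wide encoders (Theorem 4.4).
- We characterize the distance of ACA by the absence of a threshold (Theorem 4.5), and locate the threshold for every even number of classes (Theorem 4.6).

## 2 Related Work

**Guarantees from Augmentation Overlap.** Arora et al. (2019) assume that positive pairs are independent given the class. HaoChen et al. (2021) analyze the spectral loss, of which the main ACA loss is a rescaling, when labels can be recovered from views. Wang et al. (2022) and Zhang et al. (2025) combine label consistency with connectivity inside classes. These works give sufficient conditions for particular losses. We start from the two average overlaps and optimize over the loss.

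**Spectral Views of Self-Supervised Learning.** Many objectives have been related to the singular functions of the augmentation kernel (Balestriero and LeCun, 2022; Zhai et al., 2025; Dai et al., 2026). Johnson et al. (2023) prove that these functions are optimal for approximately view-invariant targets, and Luthra et al. (2026) study which tasks they retain. Overlap is a nonlinear function of the kernel, and it can reveal classes that the singular functions miss (Section 5). Those results therefore leave open whether another loss could find such classes. The distance of ACA is, up to scale, the chi-square distance of correspondence analysis, for which Rao (1995) proposed the Hellinger distance as an alternative.

**Failure of Global Minimizers.** The closest result is that of Saunshi et al. (2022). For augmentations with *disjoint* supports, they show that the SimCLR and spectral losses have minimizers with nearly trivial accuracy. Robinson et al. (2021) and Chen (2026) construct minimizers of specific objectives that discard a feature. Our bound holds for all narrow joint-embedding objectives, survives tie-breaking, and extends from no overlap up to the largest possible gap.

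**Tools.** The merging argument combines Blackwell's (1953) comparison of experiments with the fact that an optimum remains optimal in a smaller feasible set containing it. We also use hinge-loss duality (Cortes and Vapnik, 1995), the integral form of the energy distance (Székely and Rizzo, 2013), an inequality of Steffensen (1918), and the energy increment of Frieze and Kannan (1999). The entropy estimate in Appendix C is the standard one from one-way communication complexity.

## 3 Notations

The natural samples are $i\in[N]$, and $\mathbb E_i$ is the uniform average. An *augmentation* is a row-stochastic matrix $A$ with rows $p_i$, indexed by a finite set $\mathcal X$ of views. Views of probability zero are discarded. Put
$$\mu=\mathbb E_i\,p_i,\qquad r_i=p_i/\mu,\qquad d_x=N\mu(x),\qquad \hat A=AD^{-1/2},$$
where $D=\operatorname{diag}(d_x)$. The singular values of $\hat A$ are $1=\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We call $A$ *$\kappa$-bounded* if all ratios $r_i(x)$ are at most $\kappa$. In that case $\sum_j\sigma_j^2=\mathbb E_i\sum_xp_i(x)r_i(x)\le\kappa$.

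For a map $f$ on $\mathcal X$, let $A^f$ be the augmentation whose $i$-th row is the law of $f(x)$ for $x\sim p_i$. Its ratios, regarded as functions on $\mathcal X$, are $\mathbb E_\mu[r_i\mid f]$.

We measure the *overlap* of two samples by
$$O_{ij}=\sum_x\min\{p_i(x),p_j(x)\}=1-\operatorname{TV}(p_i,p_j).$$
Passing from $A$ to $A^f$ cannot decrease an overlap. The *gap* is the mean of $O_{ij}$ over ordered pairs with equal labels, including $i=j$, minus its mean over pairs with different labels. Classes always have equal sizes. Unless stated otherwise, labels are $y_i\in\{\pm1\}$, so
$$\operatorname{gap}(A,y)=2\,\mathbb E_{i,j}\,y_iy_jO_{ij}.\tag{1}$$

For an embedding $u\in\mathbb R^{N\times k}$, the *advantage* is
$$\operatorname{adv}(u,y)=\max_{v,v_0}\ \mathbb E_i\,y_i\operatorname{sign}(v^\top u_i+v_0),\qquad \operatorname{sign}(0)=1.$$
The best linear probe has accuracy $(1+\operatorname{adv})/2$.

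## 4 Learning from the Overlap Gap

We first define the objectives under comparison. We then bound the accuracy of ACA from below and that of all narrow objectives from above.

### 4.1 Joint-Embedding Objectives

A *$(b,k)$-objective* on $N$ samples consists of:

- a code set $\mathcal Z$ with $|\mathcal Z|\le2^b$, and an arbitrary set $\Omega$ of side parameters;
- a loss $\mathcal L(\omega,P)$, defined for $\omega\in\Omega$ and stochastic matrices $P\in\mathbb R^{N\times\mathcal Z}$, with values in a totally ordered set;
- a readout $u(\omega,P)\in\mathbb R^{N\times k}$.

Training on $A$ minimizes $\mathcal L(\omega,A^f)$ over all $\omega$ and all encoders $f:\mathcal X\to\mathcal Z$. We require the minimum to be attained, which is automatic for finite $\Omega$. An *output* is the readout $u(\omega,A^f)$ at a minimizer.

The encoder is universal, as in the theorems of Han et al. A head with 128 single-precision coordinates has $b=4096$. The definition includes the expectation of any mini-batch loss computed from codes and sample indices, with any batch size and any number of independently drawn views. Prototypes, prediction heads and real-valued embeddings of the natural samples can be placed in $\omega$ at no cost in bits. The loss need not be continuous or computable, and any order on the pairs $(\omega,P)$ can be built into it to break ties. Reconstruction losses and architectural biases lie outside the definition.

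The quantity we study is the best guaranteed advantage,
$$V_N(\gamma;b,k)=\sup_{(b,k)\text{-objectives}}\ \ \inf_{\operatorname{gap}(A,y)\ge\gamma}\ \ \inf_{\text{outputs }u\text{ on }A}\operatorname{adv}(u,y).$$

### 4.2 The Guarantee of ACA

When linear probes perform poorly, large parts of the two classes have the same mean embedding. If those parts also generate the same mixture of views, the gap is limited.

**Lemma 4.1 (Overlap inequality).** *Let $\theta=\operatorname{adv}(u,y)$. There is a vector $z\in\mathbb R^N$, orthogonal to the constant vector and to the columns of $u$, with*
$$0\le y_iz_i\le1,\qquad \mathbb E_i|z_i|=1-\theta.$$
*If $q_1,\dots,q_N$ are nonnegative vectors of mass at most one, and $\gamma$ is their gap as computed by (1), then*
$$2\gamma\le1+\theta^2+2\,\lVert\mathbb E_i\,z_iq_i\rVert_1.\tag{2}$$

The proof is in Appendix A.

For $h:\mathcal X\to\mathbb R^k$, let $F$ have rows $\sqrt{d_x}\,h(x)^\top$. Han et al. show that their ACA-PC loss equals, up to a positive factor and an additive constant,
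$$\mathcal L_{mf}(h)=\lVert\hat A^\top\hat A-FF^\top\rVert_F^2.$$
Their projection step embeds sample $i$ as $g_i=\mathbb E_{x\sim p_i}h(x)$.

**Theorem 4.2 (Accuracy of ACA).** *If $\operatorname{gap}(A,y)\ge\gamma$ and $\mathcal L_{mf}(h)$ is within $\tau$ of its minimum, then*
$$\operatorname{adv}(g,y)^2\ \ge\ 2\gamma-1-2\left(\sigma_{k+1}^4+\tau\right)^{1/4}.$$
*Consequently, for all $\kappa\ge1$ and $\varepsilon>0$, ACA at a suitable finite precision is a $(b,k)$-objective, with $b$ and $k$ independent of $N$, whose outputs satisfy $\operatorname{adv}^2\ge2\gamma-1-\varepsilon$ on all $\kappa$-bounded augmentations with gap at least $\gamma$.*

We prove this in Appendix B. That some signal survives above $1/2$ already follows from the triangle inequality, which puts the two class mixtures at total variation distance at least $2\gamma-1$. Lemma 4.1 raises the advantage to the square root of this quantity. The next result shows that both the threshold and the square root are optimal.

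### 4.3 A Barrier for Every Objective

For $k<N$, write $\Lambda=(k+1)\ln\frac{eN}{k+1}$. Note that $\Lambda=o(N)$ when $k=o(N)$.

**Theorem 4.3 (Overlap barrier).** *Let $N$ and $n\ge2$ be even, let $m\ge2$ with $nm\le N$, and put $\theta=1-nm/N$. For every $(b,k)$-objective with $k<N$, there are an $m$-bounded augmentation $A$, labels $y$ and an output $u$ on $A$ such that*
$$\operatorname{gap}(A,y)\ge\frac{1+\theta^2}{2}-\frac1m-\sqrt{\frac{2mb}{N}},\qquad \operatorname{adv}(u,y)\le\theta+2\sqrt{\frac{m\Lambda}{N}}.$$
*Moreover, every pair with different labels has overlap at most $1/m$.*

The proof is in Appendix C. Take $\theta=0$ and $b,k=o(N)$, and let $m$ grow slowly. The same-class overlap approaches $50\%$, the different-class overlap approaches zero, and the accuracy approaches chance.

Taking $m=\kappa$ for an integer $\kappa\ge2$ shows that no narrow objective asymptotically guarantees more than $\sqrt{(2\gamma-1+2/\kappa)_+}$ on $\kappa$-bounded augmentations. ACA is thus optimal on that class, up to an error that vanishes as $\kappa$ grows. A different objective removes the boundedness assumption and gives our main result.

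**Theorem 4.4 (The value of overlap).** *Fix $\gamma\in(0,1)$. Let $N\to\infty$ through even integers, with $k\to\infty$ and $k/N\to0$. Then*
$$V_N(\gamma;b,k)\ \longrightarrow\ \begin{cases}\sqrt{(2\gamma-1)_+}&\text{if } b\to\infty\text{ and } b/N\to0,\\[2pt] \sqrt\gamma&\text{if } b/N\to\infty.\end{cases}$$

We give the proof in Appendix D. At $\gamma=1/2$, a wide encoder can guarantee about $85\%$ accuracy, and a narrow one only $50\%$. Increasing the width from a large constant to any sublinear function of $N$ gains almost nothing.

### 4.4 Other Distances and More Classes

The framework of Han et al. allows any distance between augmentation distributions. For a continuous map $\psi$ from $(0,\infty)$ to a Hilbert space, and an augmentation with positive entries, define
$$d_\psi^2(i,j)=\mathbb E_\mu\lVert\psi(r_i)-\psi(r_j)\rVert^2.$$
The choice $\psi(t)=t$ gives $N$ times their squared weighted augmentation distance $d^2_{\text{w-aug}}$. The choice $\sqrt t$ gives the Hellinger distance, which they measure in place of $d_{\text{w-aug}}$ in an appendix. The choice $\ln t$ compares rows of the pointwise mutual information matrix. The choice $\mathbf 1_{[0,t]}\in L^2(\mathbb R)$ gives $d_\psi^2=2(1-O_{ij})$.

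Let $\gamma_\psi$ be the different-class mean of $d_\psi^2$ minus its same-class mean.

**Theorem 4.5 (Only the distance of ACA has no threshold).**

*(a) For $\psi(t)=t$, every exact minimizer of ACA satisfies $\operatorname{adv}(g,y)\ge\big(\frac12\sqrt{\gamma_\psi}-\sigma_{k+1}\big)_+^2$. Every affine $\psi$ gives a multiple of this distance.*

*(b) If $\psi$ is not affine, there are $c>0$ and $\kappa$, depending only on $\psi$, with the following property. For every sequence of objectives with $b,k=o(N)$, there are labeled augmentations with ratios in $[1/\kappa,\kappa]$ and $\gamma_\psi\ge c-o(1)$ on which some output has advantage $o(1)$.*

Part (a) is a standard spectral estimate, included for comparison. Part (b) shows that the normalization $AD^{-1/2}$, introduced for computational reasons, is forced within this family if every positive gap is to be useful. The proof is in Appendix E.

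With $C$ classes, a linear probe predicts the first maximizer of $C$ affine scores.

**Theorem 4.6 (Threshold for $C$ classes).** *Fix an even $C$, and put $\gamma_C=\frac{C}{4(C-1)}$.*

*(a) If the gap is at least $\gamma$, every exact minimizer of ACA admits a linear probe with accuracy at least*
$$\frac1C\Big(1+\frac{C-1}{C}(\gamma-\gamma_C)-\sqrt C\,\sigma_{k+1}\Big).$$

*(b) Fix $\gamma<\gamma_C$. For every sequence of objectives with $b,k=o(N)$ and all large multiples $N$ of $C$, there is a labeled $O(1)$-bounded augmentation with gap at least $\gamma$ on which some output has best probe accuracy $1/C+o(1)$.*

The proof is in Appendix F. For ten classes the threshold is $5/18$, and it stays above $1/4$ as $C$ grows.

## 5 A Pilot Study

The mechanism can be seen in an exactly solvable example. Divide the samples into $n$ blocks of size $m$, and give half of the blocks each label. Sample $a$ of block $j$ is augmented in two steps:

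1. Draw a string of $n$ symbols from an alphabet of size $m$, uniformly except that position $j$ holds $a$.
2. Choose one of the two classes at random, and erase the positions of all its blocks.

For samples in distinct blocks, direct computation gives:

| | Same class | Different classes | Values for $m=100$ |
|---|---|---|---|
| Overlap | $\frac12+\frac1{2m}$ | $\frac1m$ | $0.505$ and $0.01$ |
| $\sum_x(\sqrt{p_i}-\sqrt{p_j})^2$ | $1-\frac1m$ | $2-\frac2{\sqrt m}$ | $0.99$ and $1.8$ |
| $N d^2_{\text{w-aug}}$ | $m-1$ | $m-1$ | $99$ and $99$ |

The overlap and the Hellinger distance identify the classes perfectly. However, $\mathbb E_\mu r_ir_j$ equals $(m+1)/2$ on the diagonal, $1/2$ elsewhere within a block, and $1$ across blocks. So $\hat A\hat A^\top$ does not depend on the labels, and ACA cannot see them. Both classes generate the same mixture of views, which is why guarantees based on label consistency do not apply.

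A loss designed for this example might still succeed on it. To defeat every loss, Appendix C first trains on the unerased strings and then attaches the optimal code to each erased string. The old encoder remains optimal, while its $b$ bits change the average overlaps very little.

## 6 Conclusion

We determined what the gap between same-class and different-class overlaps guarantees to a joint-embedding method. For narrow encoders the guarantee begins at a sharp threshold, and ACA already attains it for bounded ratios. The results concern the worst case over augmentations, with population losses and universal encoders. They do not predict failure on natural images, where views carry label information and architectures impose their own bias. The value for $b$ proportional to $N$ and the full accuracy curve for more than two classes remain open.

## A Proof of Lemma 4.1

**Existence of $z$.** Let $U\subseteq\mathbb R^N$ be spanned by the constant vector and the columns of $u$. For $s\in U$, let $\bar s$ be $s$ clipped to $[-1,1]$. If $t$ is uniform on $[-1,1]$, then $\bar s_i=\mathbb E_t\operatorname{sign}(s_i-t)$, so $\mathbb E_iy_i\bar s_i\le\theta$. Since $(1-y_is_i)_+\ge1-y_i\bar s_i$, linear programming duality gives
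$$1-\theta\le\min_{s\in U}\mathbb E_i(1-y_is_i)_+=\max\big\{\mathbb E_i\alpha_i:\ \alpha\in[0,1]^N,\ (\alpha_iy_i)_i\perp U\big\}.$$
Scale a maximizer down until its mean is $1-\theta$, and set $z_i=\alpha_iy_i$.

Here and in later proofs, put $w=y-z$. This vector has mean zero, $|w_i|\le1$ and $\mathbb E_i|w_i|=\theta$.

**The inequality.** For $a\in\mathbb R^N$ and $t\ge0$, define
$$T_a(x,t)=2\,\mathbb E_i\,a_i\mathbf 1\{t<q_i(x)\}.$$
Writing each minimum as an integral of a product of indicators, we obtain
$$2\gamma=\sum_x\int_0^\infty T_y^2\,dt=\sum_x\int_0^\infty\big[T_z(T_z+2T_w)+T_w^2\big]\,dt.\tag{3}$$

If $a$ has mean zero, then $|2\mathbb E_ia_i\mathbf 1_{i\in I}|\le\mathbb E_i|a_i|$ for every set $I$. For $t<t'$, the difference $T_a(x,t)-T_a(x,t')$ is a sum of this form. Hence $T_a(x,\cdot)$ has oscillation at most $\mathbb E_i|a_i|$. It also vanishes for large $t$.

In particular, $|T_w|\le\theta$. Since $\sum_x\int|T_w|\le2\theta$, the last term of (3) contributes at most $2\theta^2$.

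Now fix $x$. The function $T_z+2T_w$ takes the value zero and has oscillation at most $(1-\theta)+2\theta$. Its range therefore lies in some $[-\beta_-,\beta_+]$ with $\beta_\pm\ge0$ and $\beta_++\beta_-\le1+\theta$.

Let $z_\pm$ be the positive and negative parts of $z$. Then $T_z=T_{z_+}-T_{z_-}$ with $T_{z_\pm}\ge0$. Setting $c_\pm(x)=\int T_{z_\pm}\,dt$, we get
$$\int T_z(T_z+2T_w)\,dt\le\beta_+c_+(x)+\beta_-c_-(x)\le(1+\theta)\max\{c_+(x),c_-(x)\}.$$
We have $\sum_xc_\pm(x)\le1-\theta$ and $c_+-c_-=2\mathbb E_iz_iq_i$. Thus
$$\sum_x\max\{c_+,c_-\}\le1-\theta+\lVert\mathbb E_iz_iq_i\rVert_1.$$
Substitution in (3) gives $2\gamma\le(1-\theta^2)+2\theta^2+(1+\theta)\lVert\mathbb E_iz_iq_i\rVert_1$, which implies (2). ∎

## B Proof of Theorem 4.2

Put $W=\hat A^\top\hat A$ and $\rho=(\sigma_{k+1}^4+\tau)^{1/4}$. Apply Lemma 4.1 to $g=\hat AF$. We claim that
$$\lVert\hat A^\top z\rVert_2\le\rho\lVert z\rVert_2.\tag{4}$$

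Assume $\hat A^\top z\ne0$. Let $v=\hat A^\top z/\lVert\hat A^\top z\rVert_2$ and $s=v^\top Wv$. Then $F^\top v=0$, and Cauchy–Schwarz gives $s\ge\lVert\hat A^\top z\rVert_2^2/\lVert z\rVert_2^2$. By the Eckart–Young theorem, the least squared Frobenius error of a rank-$j$ approximation to $W$ is $\sum_{l>j}\sigma_l^4$. Therefore
$$\sum_{l>k+1}\sigma_l^4\le\lVert W-FF^\top-svv^\top\rVert_F^2=\mathcal L_{mf}(h)-s^2\le\sum_{l>k}\sigma_l^4+\tau-s^2.$$
So $s\le\rho^2$, which proves (4). Since $\sum_xd_x=N$ and $\lVert z\rVert_2\le\sqrt N$,
$$\lVert\mathbb E_iz_ip_i\rVert_1=\frac1N\sum_x\sqrt{d_x}\,|(\hat A^\top z)_x|\le\frac{\lVert\hat A^\top z\rVert_2}{\sqrt N}\le\rho.$$
The first assertion follows from (2).

**Finite precision.** Let $A$ be $\kappa$-bounded, so that $\sigma_{k+1}^2\le\kappa/(k+1)$. An exact minimizer has $FF^\top\preceq W$. Hence $d_x\lVert h(x)\rVert^2\le W_{xx}\le\kappa\mu(x)$, that is, $\lVert h(x)\rVert^2\le\kappa/N$.

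For $0<\delta\le1/\sqrt k$, let $\mathcal Z$ consist of the points of $(\delta/\sqrt N)\mathbb Z^k$ in this ball. Then $|\mathcal Z|\le(1+2\sqrt\kappa/\delta)^k$. Rounding each coordinate of $h$ toward zero gives a $\mathcal Z$-valued encoder whose matrix $F'$ satisfies $\lVert F-F'\rVert_F\le\delta\sqrt k$.

Since $\lVert F\rVert_{op}\le1$, we have $\lVert FF^\top-F'F'^\top\rVert_F\le3\delta\sqrt k$. Also $\lVert W-FF^\top\rVert_F\le\sqrt\kappa$. Every minimizer among $\mathcal Z$-valued encoders therefore has excess loss at most $15\delta\sqrt{\kappa k}$.

The ACA-PC loss and the readout $g$ are functions of $A^h$, so they define an objective. Choose first $k$ and then $\delta$, depending only on $\kappa$ and $\varepsilon$, so that $2\rho\le\varepsilon$. ∎

## C Proof of Theorem 4.3

We state the construction in enough generality for the later proofs.

**The parent augmentation.** Fix nonnegative numbers $(t_a)_{a\in\mathbb Z_m}$ with mean one. A view is a pair $x=(s,\xi)$, where $s$ belongs to a finite set and $\xi\in\mathbb Z_m^n$. Let $\mu$ be uniform. There are $nm$ *block samples* $(j,a)\in[n]\times\mathbb Z_m$, with
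$$r_{(j,a)}(s,\xi)=t_{\xi_j-a}.$$
The ratios of any remaining samples depend only on $s$, have $\mu$-mean one, and average to one over those samples for each $s$. These ratios define an augmentation $A_0$ with marginal $\mu$.

A *mask* $J$ assigns a set $J(s)\subseteq[n]$ to each $s$. Define
$$S_J(s,\xi)=\big(s,(\xi_j)_{j\notin J(s)}\big),\qquad B_J=A_0^{S_J}.$$
In $B_J$, the ratio of $(j,a)$ is replaced by $1$ when $j\in J(s)$. All other ratios are unchanged.

**Lemma C.1 (One output for all masks).** *For every $(b,k)$-objective, there is an embedding $u$ with the following property. For every mask $J$, the embedding $u$ is an output on some augmentation $A_J$, obtained by merging views of $A_0$, such that*
$$\mathbb E_i\mathbb E_\mu\big|r_i^{A_J}-r_i^{B_J}\big|\le\sqrt{2mb/N}.\tag{5}$$
*Every overlap in $A_J$ is at most the corresponding overlap in $B_J$. For any labels with equal class sizes,*
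$$\operatorname{gap}(A_J,y)\ge\operatorname{gap}(B_J,y)-\sqrt{2mb/N}.$$

*Proof.* Let $(\omega,f)$ be a minimizer on $A_0$, and let $u$ be its readout. Set $A_J=A_0^{(S_J,f)}$.

Every encoder $h$ of the views of $A_J$ gives an encoder $h\circ(S_J,f)$ for $A_0$ with the same matrix of code probabilities. So the minimum loss on $A_J$ is at least that on $A_0$. The encoder that returns the second component produces the matrix $A_0^f$, and together with $\omega$ it attains this value. Hence $u$ is an output on $A_J$.

To prove (5), condition on a value of $S_J$. The symbols $\xi_j$ with $j\in J(s)$ are then independent and uniform. Let $\pi_j$ be the law of $\xi_j$ after conditioning also on $f$. Subadditivity of entropy gives
$$\sum_{j\in J(s)}\mathbb E\,\mathrm{KL}(\pi_j\,\Vert\,\mathrm{unif})=\sum_{j\in J(s)}I(\xi_j;f)\le I\big((\xi_j)_{j\in J(s)};f\big)\le b\ln2.$$
By Pinsker's inequality $\lVert\pi-\pi'\rVert_1^2\le2\,\mathrm{KL}(\pi\Vert\pi')$ and Cauchy–Schwarz,
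$$\sum_{j\in J(s)}\mathbb E\lVert\pi_j-\mathrm{unif}\rVert_1\le\sqrt{2nb}.$$

The ratios of $A_J$ and $B_J$ differ only for blocks $j\in J(s)$. For such a block,
$$\sum_a\big|r^{A_J}_{(j,a)}-1\big|=\sum_a\Big|\sum_{e\in\mathbb Z_m}\big(\pi_j(e)-\tfrac1m\big)t_{e-a}\Big|\le m\lVert\pi_j-\mathrm{unif}\rVert_1.$$
The left side of (5) is therefore at most $\frac mN\sqrt{2nb}\le\sqrt{2mb/N}$.

Finally, put
$$\delta_i=\mathbb E_\mu\big(r_i^{B_J}-r_i^{A_J}\big)_+=\tfrac12\mathbb E_\mu\big|r_i^{B_J}-r_i^{A_J}\big|.$$
Since $B_J$ is obtained by merging views of $A_J$,
$$O_{ij}(B_J)-\delta_i-\delta_j\le O_{ij}(A_J)\le O_{ij}(B_J).$$
Use the left inequality for same-class pairs and the right one for different-class pairs. The gap decreases by at most $2\mathbb E_i\delta_i$, which (5) bounds. ∎

**Lemma C.2 (A labeling that no probe fits).** *Let $u\in\mathbb R^{N\times k}$ with $k<N$. Take $n$ disjoint blocks of $m$ samples, where $C$ divides $n$. There is a way to assign $n/C$ blocks to each of $C$ classes so that every linear probe on $u$ is correct on at most*
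$$\frac{nm}{C}+\sqrt{\frac12\,C\binom C2 mN\Lambda}$$
*block samples.*

*Proof.* Affine halfspaces in $\mathbb R^k$ have VC dimension $k+1$, so by Sauer's lemma they produce at most $e^\Lambda$ sign patterns on the samples. A probe is determined by $\binom C2$ such patterns. The number $H$ of prediction vectors thus satisfies $\ln H\le\binom C2\Lambda$.

Divide the blocks into groups of $C$, and label each group by an independent uniform bijection. For a fixed prediction vector, the number of correct block samples has mean $nm/C$. It is a sum of $n/C$ independent variables in $[0,Cm]$, so by Hoeffding's lemma it is sub-Gaussian with variance parameter at most $CmN/4$. The expected maximum of $H$ such variables, after centering, is at most $\sqrt{(CmN/2)\ln H}$. Some labeling achieves this bound. ∎

**Proof of the theorem.** Take $t=(m,0,\dots,0)$ and $s\in\{\pm1\}$. Call the remaining $\theta N$ samples *anchors*. Give half of them each label, and give an anchor with label $y$ the ratio $2\cdot\mathbf 1\{s=y\}$. All ratios are at most $m$, and merging preserves this bound.

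Obtain $u$ from Lemma C.1. Then label the blocks by Lemma C.2 with $C=2$. Even a probe that is correct on all anchors has accuracy at most
$$\theta+\frac{1-\theta}2+\sqrt{m\Lambda/N}.$$
This is the claimed bound on the advantage.

Let $J(s)$ be the set of blocks with label $s$. The overlaps in $B_J$ are as follows.

- Two samples with the same label $y$ both have ratio at least one on $\{s=y\}$, so they overlap by at least $1/2$. If both are anchors, they overlap by $1$.
- Two anchors with different labels have overlap zero.
- An anchor and a block sample with different labels have overlap $\frac12\cdot\frac2m=\frac1m$.
- Two block samples with different labels have overlap $\frac1m$. Indeed, for each $s$, one ratio is $1$ and the other is $m$ with probability $1/m$ and zero otherwise.

A fraction $\theta^2$ of the same-class pairs consists of two anchors. Hence
$$\operatorname{gap}(B_J,y)\ge\theta^2+\frac{1-\theta^2}{2}-\frac1m.$$
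By Lemma C.1, the augmentation $A=A_J$ has all the stated properties. ∎

## D Proof of Theorem 4.4

$V_N$ is nondecreasing in $b$ and $k$, since codes may be shorter than $b$ bits and embeddings may be padded with zeros.

**Narrow encoders: upper bound.** Fix $\theta_0$ with $\sqrt{(2\gamma-1)_+}<\theta_0<1$. Choose $m\ge2$ with $(1+\theta_0^2)/2-1/m>\gamma$. Apply Theorem 4.3 with the largest even $n$ such that $nm\le(1-\theta_0)N$. Then $\theta\to\theta_0$, and the gap eventually exceeds $\gamma$. So $\limsup V_N\le\theta_0$.

**Narrow encoders: lower bound.** It suffices to prove, for integers $b\ge2$, that
$$V_N(\gamma;b,2^b)^2\ge2\gamma-1-14(b-1)^{-2/5}.\tag{6}$$

Put $\lambda=1/(b-1)$ and $R=\lambda^{-2/5}$, and use $2^b$ codes. For a code matrix $P$, let $\bar P=\mathbb E_iP_i$, and let $M(P)$ be its number of nonzero columns. Define
$$\mathcal L(P)=\mathbb E_i\sum_{\zeta\in\mathcal Z}\sqrt{P_i(\zeta)\bar P(\zeta)}+\lambda\log_2M(P),\qquad u_i(\zeta)=P_i(\zeta)\,\mathbf 1\{P_i(\zeta)\le R\bar P(\zeta)\}.$$

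Let $f$ be a minimizer on $A$, and put $\bar r_i=\mathbb E_\mu[r_i\mid f]$. The first term of the loss is $\mathbb E_i\mathbb E_\mu\sqrt{\bar r_i}$. A constant encoder has loss one, so $f$ uses at most $2^{b-1}$ codes. For any $\chi:\mathcal X\to\{\pm1\}$, the pair $(f,\chi)$ is therefore a feasible encoder, with a penalty larger by at most $\lambda$. Writing $r_i'=\mathbb E_\mu[r_i\mid f,\chi]$, optimality gives
$$\mathbb E_i\mathbb E_\mu\big(\sqrt{\bar r_i}-\sqrt{r_i'}\big)\le\lambda.$$

Let $G_i=\{\bar r_i\le R\}$. We have the identity
$$\mathbb E_\mu\Big[\big(\sqrt{r_i'}-\sqrt{\bar r_i}\big)^2\,\Big|\,f\Big]=2\sqrt{\bar r_i}\,\Big(\sqrt{\bar r_i}-\mathbb E_\mu\big[\sqrt{r_i'}\mid f\big]\Big),$$
whose last factor is nonnegative by Jensen's inequality. It follows that $\mathbb E_i\mathbb E_\mu\mathbf 1_{G_i}(\sqrt{r_i'}-\sqrt{\bar r_i})^2\le2\sqrt R\lambda$. Since $\mathbb E_\mu(\sqrt{r_i'}+\sqrt{\bar r_i})^2\le4$, Cauchy–Schwarz gives
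$$\mathbb E_i\mathbb E_\mu\mathbf 1_{G_i}|r_i'-\bar r_i|\le2\sqrt{2\lambda}\,R^{1/4}.\tag{7}$$

Put $q_i=p_i\mathbf 1_{G_i}$. This truncation lowers $O_{ij}$ by at most $p_j(G_i^c)+p_i(G_j^c)$. The mean of that bound over $i,j$ is $2\mathbb E_i\mu(G_i^c)\le2/R$. By (1), the vectors $q_i$ have gap at least $\gamma-4/R$.

Take $\theta$ and $z$ from Lemma 4.1. Orthogonality to the columns of $u$ means that $\mathbb E_iz_i\mathbf 1_{G_i}\bar r_i=0$ at every view. Choose $\chi=\operatorname{sign}(\mathbb E_iz_iq_i)$. Since $\chi\mathbf 1_{G_i}$ is a function of $(f,\chi)$,
$$\lVert\mathbb E_iz_iq_i\rVert_1=\mathbb E_iz_i\,\mathbb E_\mu[\chi\mathbf 1_{G_i}r_i']=\mathbb E_iz_i\,\mathbb E_\mu[\chi\mathbf 1_{G_i}(r_i'-\bar r_i)].$$
Now (2) and (7) give
$$2\gamma\le1+\theta^2+8/R+4\sqrt{2\lambda}\,R^{1/4}\le1+\theta^2+14\lambda^{2/5}.$$
This proves (6).

**Wide encoders: upper bound.** Use three views, $+$, $-$ and $0$. Take $\theta N$ anchors, half of each label, where $\theta N$ is the least even integer that is at least $\sqrt\gamma N$. Each anchor always produces its label as its view. All other samples always produce $0$.

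For every balanced labeling of the other samples, (1) gives gap $\theta^2\ge\gamma$. The augmentation does not depend on that labeling. Fix an output and apply Lemma C.2 with $m=1$. It gives a labeling with advantage at most $\theta+2\sqrt{\Lambda/N}=\sqrt\gamma+o(1)$.

**Wide encoders: lower bound.** Let the loss be the mean overlap $\mathbb E_{i,j}O_{ij}(P)$. Let the readout consist of $k$ leading eigenvectors of the matrix $O(P)$.

Fix a positive integer $Q$, and consider $f_0(x)=(\lfloor Qr_i(x)\rfloor)_{i\le N}$. Since $\sum_ir_i(x)=N$, this encoder takes at most
$$\binom{QN+N}{N}\le\big(e(Q+1)\big)^N$$
values, so it is feasible for large $N$. Conditioning on $f_0$ changes each ratio by at most $1/Q$, and hence raises each overlap by at most $1/Q$.

For a minimizer $f$, the nonnegative differences $O_{ij}(A^f)-O_{ij}(A)$ thus have mean at most $1/Q$. Consequently $\operatorname{gap}(A^f,y)\ge\gamma-2/Q$.

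The matrix $O=O(A^f)$ is the Gram matrix of the functions $(\zeta,t)\mapsto\mathbf 1\{0\le t<A^f_{i\zeta}\}$. It is positive semidefinite, with entries in $[0,1]$ and trace $N$. So $|a|_O=(\mathbb E_{i,j}a_ia_jO_{ij})^{1/2}$ is a seminorm, and the $(k+1)$-th eigenvalue of $O$ is at most $N/(k+1)$.

With $\theta$, $z$ and $w$ from Lemma 4.1,
$$|z|_O^2\le\frac1{k+1},\qquad |w|_O^2\le(\mathbb E_i(w_i)_+)^2+(\mathbb E_i(w_i)_-)^2=\frac{\theta^2}{2}.$$
Since $2|y|_O^2=\operatorname{gap}(A^f,y)$, the triangle inequality gives
$$\theta\ge\sqrt{(\gamma-2/Q)_+}-\sqrt{2/(k+1)}.$$
Let $N\to\infty$ and then $Q\to\infty$. ∎

## E Proof of Theorem 4.5

Expanding the squared distances gives
$$\gamma_\psi=4\,\mathbb E_\mu\lVert\mathbb E_i\,y_i\psi(r_i)\rVert^2.\tag{8}$$

**(a)** For $\psi(t)=t$, equation (8) reads $\frac12\sqrt{\gamma_\psi}=\lVert\hat A^\top y\rVert_2/\sqrt N$. Write $y=w+z$ as in Appendix A. We have $\lVert\hat A^\top w\rVert_2\le\lVert w\rVert_2\le\sqrt{N\theta}$. By (4), $\lVert\hat A^\top z\rVert_2\le\sigma_{k+1}\sqrt N$. Hence $\frac12\sqrt{\gamma_\psi}\le\sqrt\theta+\sigma_{k+1}$.

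**(b)** We first show that there is a finite list $(t_a)_{a\in\mathbb Z_m}$ of positive numbers with mean one such that
$$\Delta=\frac1m\sum_a\psi(t_a)-\psi(1)\ne0.$$
Suppose there is none. For rationals $0<t<1<t'$, take a list containing $t$ and $t'$ in the proportion $(t'-1):(1-t)$. It gives
$$\frac{\psi(t')-\psi(1)}{t'-1}=\frac{\psi(t)-\psi(1)}{t-1}.$$
All these slopes are then equal, and continuity makes $\psi$ affine, a contradiction.

Use this list in the parent augmentation, with a single value of $s$. Let $n$ be the largest even integer with $nm\le N$. Give the fewer than $2m$ remaining samples ratio one and balanced labels. Obtain $u$ from Lemma C.1 and block labels from Lemma C.2, so that $\operatorname{adv}(u,y)=o(1)$. Let $J$ be the set of blocks labeled $-1$.

All ratios of $A_J$ lie in $[\min_at_a,\max_at_a]$, where $\psi$ is bounded and uniformly continuous. Each block sample labeled $+1$ has $\mathbb E_\mu\psi(r_i)=\psi(1)+\Delta$. By (5), the mean of $\mathbb E_\mu\psi(r_i)$ over the samples labeled $-1$ tends to $\psi(1)$. Applying Jensen's inequality to (8) gives $\gamma_\psi\ge\lVert\Delta\rVert^2-o(1)$. ∎

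## F Proof of Theorem 4.6

**(a)** Let $F_c(x,t)$ be the fraction of class $c$ with $r_i(x)>t$. Then $\rho_c(x)=\int_0^\infty F_c\,dt$ is the mean ratio of that class. With $c$ uniform, writing the overlaps as integrals gives
$$\frac{C-1}{C}\operatorname{gap}=\mathbb E_\mu\int_0^\infty\operatorname{Var}_c(F_c)\,dt\le\mathbb E_c\mathbb E_\mu\int_0^\infty\Big(F_c-\tfrac12\mathbf 1_{t<1}\Big)^2dt.$$
The last integral equals $\frac14+\int F_c\,(F_c-\mathbf 1_{t<1})\,dt$.

The function $F_c$ is nonincreasing in $t$, while $F_c-\mathbf 1_{t<1}$ is nonpositive for $t<1$ and nonnegative afterwards. As in Steffensen's inequality,
$$\int F_c\,(F_c-\mathbf 1_{t<1})\,dt\le F_c(x,1)\,(\rho_c-1)\le(\rho_c-1)_+.$$
Some class $c$ therefore satisfies
$$\mathbb E_\mu(\rho_c-1)_+\ge\varepsilon:=\frac{C-1}{C}(\gamma-\gamma_C).$$

Let $B=\{\rho_c>1\}$ and $s_i=p_i(B)$. The mean of $s$ on class $c$ exceeds its overall mean by at least $\varepsilon$. Also $s=\hat AD^{1/2}\mathbf 1_B$, with $\lVert D^{1/2}\mathbf 1_B\rVert_2\le\sqrt N$.

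The columns of $g$ span $k$ leading left singular vectors of $\hat A$, omitting any with singular value zero. The projection $s'$ of $s$ onto this span thus has $\lVert s-s'\rVert_2\le\sigma_{k+1}\sqrt N$. The same bound holds for $\bar s$, the clipping of $s'$ to $[0,1]$. By Cauchy–Schwarz, the mean of $\bar s$ on class $c$ exceeds its overall mean by at least $\varepsilon'=\varepsilon-\sqrt C\sigma_{k+1}$.

If $\varepsilon'\le0$, a constant probe suffices. Otherwise, choose a class $c'$ on which the mean of $\bar s$ is at most its overall mean. Predict $c$ when $s_i'>t$, and $c'$ otherwise. Averaged over $t\in[0,1]$, this probe has accuracy at least $(1+\varepsilon')/C$.

**(b)** Fix $m\ge2$ with $\gamma_C-1/m>\gamma$. In the parent augmentation, take $t=(m,0,\dots,0)$, and let $s$ range over the subsets of $[C]$ of size $C/2$. Let $n$ be the largest multiple of $C$ with $nm\le N$. Give the fewer than $Cm$ remaining samples ratio one, and distribute them evenly among the classes.

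Lemmas C.1 and C.2 give an embedding $u$ and block labels for which the best probe accuracy is $1/C+o(1)$. Let $J(s)$ be the set of blocks whose label belongs to $s$.

In $B_J$, two samples of the same class both have ratio one when their label belongs to $s$, so they overlap by at least $1/2$. For block samples of different classes, both labels belong to $s$ with probability $\frac{C-2}{4(C-1)}$. For every other $s$, their conditional overlap is $1/m$. Pairs involving a remaining sample form an $o(1)$ fraction. By Lemma C.1,
$$\operatorname{gap}(A_J,y)\ge\frac12-\frac{C-2}{4(C-1)}-\frac1m-o(1)=\gamma_C-\frac1m-o(1).$$
This exceeds $\gamma$ for large $N$, and $u$ is an output on the $m$-bounded augmentation $A_J$. ∎
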